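# On the generic recovery of the design matrix from the slopes of the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ norm of the LASSO estimator is a piecewise affine function of the tuning parameter. Its slopes belong to a finite list that depends only on the design matrix. They are among the numbers that Chrétien and Darses require to be distinct in their General Position Condition. We ask whether this list, with no record of supports or signs, determines the design. We prove that it does for almost every design, including when $p>n$, and against competitors of any size and rank. Recovery is up to isometries, signed permutations, and columns that the LASSO never needs. We deduce that generic designs are also distinguished by a single curve, the degrees of freedom of the LASSO under pure noise.

## 1. Introduction

### 1.1. Problem statement and main results

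Consider the linear model $y=X\beta+z$, where $X$ is an $n\times p$ design matrix and $z$ is a standard Gaussian vector. The LASSO [14] is

$$\hat\beta_\lambda\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1 ,$$

and we write $\theta(\lambda)$ for the minimum value.

Conditions on $X$ for uniqueness of the minimizer are now well understood. General position of the columns is sufficient [15], and a necessary and sufficient condition is given in [6, 13]. In earlier work, Chrétien and Darses [2] approached uniqueness through the numbers

$$\varepsilon_S^t(X_S^tX_S)^{-1}\varepsilon_S ,\tag{1}$$

where $S$ is a support and $\varepsilon_S$ is a sign vector. The first inequality of their General Position Condition asks that different supports give different numbers.

These numbers can be observed. While the LASSO has support $S$ and signs $\varepsilon_S$, the curve $\lambda\mapsto\|\hat\beta_\lambda\|_1$ decreases at the rate (1). Call the list of rates that occur, over all $y$, the *spectrum* of $X$. The condition of [2] says that someone who knows $X$ can read the support from the slope. We ask what someone who does not know $X$ can learn. In the spirit of Kac's question [9]: *does the spectrum determine the design?*

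The list does not say which variables, or even how many, produced a given number. When $p>n$, it also does not say which signed supports occur. We prove two results.

* For $\min(n,p)\ge2$ and almost every $X\in\mathbb R^{n\times p}$, every design with the same spectrum, counted with multiplicity, is equivalent to $X$ (Theorem 3.4). No assumption is made on the competitor. Equivalence means that, once redundant columns are removed, the Gram matrices agree up to a signed permutation.
* Two generic designs with the same curve $\lambda\mapsto\mathbb E\,|\operatorname{supp}\hat\beta_\lambda|$ under $\beta=0$ are equivalent. The same holds for $\lambda\mapsto\mathbb E\,\theta(\lambda)$ (Theorem 4.2).

Multiplicities can be ignored if $X$ has no redundant column and the competitor is no larger than $X$ (Corollary 3.5). Examples show that neither genericity nor multiplicities can be dropped altogether. The results concern exact identification, and they do not cover designs with normalized columns.

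The closest results we know concern unlabeled distances between points. Boutin and Kemper [1] recover a generic configuration from all its pairwise distances. Gortler, Theran and Thurston [8] need only the edge lengths of a generically globally rigid graph, given the dimension and the number of points. Path and loop lengths are treated in [7]. We borrow their strategy of recognizing a small configuration from a relation among its measurements. Their theorems do not apply here, since our measurements are distances to flats of all dimensions, spanned by the faces of an unknown polytope.

Our relations are sums of angles, and the way we separate their terms recalls the arithmetic of [3]. Formulas for the degrees of freedom of a known design are given in [17, 16, 5]. For the related problem of identifying a Gaussian vector from the law of its maximum, see [12].

### 1.2. Plan of the paper

Section 2 interprets the slopes geometrically and derives identities that they satisfy. Section 3 recovers a generic design from its spectrum. Section 4 treats the degrees of freedom.

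### 1.3. Notations

The columns of $X$ are $x_1,\dots,x_p$, and $r$ is its rank. We write $V_S$ for the range of $X_S$ and $\Delta_S(x)=\operatorname{dist}(x,V_S)^2$. The scalar product is extended bilinearly to complex vectors. Set

$$K=\{u\in\operatorname{range}(X):\ \|X^tu\|_\infty\le1\}.$$

This is a centrally symmetric polytope of dimension $r$. We refer to [11] for standard facts on polytopes.

For a nonempty face $F$, possibly $K$ itself, let $L_F$ be its direction space and $N(F)$ its normal cone. Let $u_F$ be the point of its affine hull closest to $0$. We call $q(F)=\|u_F\|_2^2$ the *slope* of $F$. The *spectrum* is the multiset of slopes, with one entry for each pair $\{F,-F\}$.

A column is *redundant* if it defines no facet of $K$, or repeats an earlier column up to sign. Two designs are *equivalent* if a linear isometry maps one polytope onto the other. This is the notion used above, because the signed column defining a facet $E$ is $u_E/q(E)$.

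A *pattern* is a vector $s\in\{-1,0,1\}^p$ whose support $S$ indexes linearly independent columns. Supports are denoted by the corresponding capital letters. Put

$$u_s=X_S(X_S^tX_S)^{-1}s_S,\qquad q_s=\|u_s\|_2^2,\qquad u_0=0,$$

so that $q_s$ is the number (1). For $j\notin W$, the pattern $w\oplus j$ is obtained from $w$ by setting coordinate $j$ to $1$. Two patterns are *adjacent* if, up to sign, one is obtained from the other by setting one nonzero coordinate to zero.

## 2. Optimality conditions and slopes

**Lemma 2.1.** *For any design, the slopes of the curves $\lambda\mapsto-\|\hat\beta_\lambda\|_1$, as $y$ varies, are exactly the numbers $q(F)$.*

*Proof.* We may assume that $y\in\operatorname{range}(X)$. By the optimality conditions, $u=(y-X\hat\beta_\lambda)/\lambda$ is the projection of $y/\lambda$ onto $K$, and $\langle u,X\hat\beta_\lambda\rangle=\|\hat\beta_\lambda\|_1$; see [16]. If $u\in\operatorname{relint}F$, then $X\hat\beta_\lambda\perp L_F$, so

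$$\|\hat\beta_\lambda\|_1=\langle u_F,y-\lambda u\rangle=\langle u_F,y\rangle-\lambda q(F).$$

This case occurs when $y/\lambda\in\operatorname{relint}F+N(F)$, a convex set with nonempty interior. ∎

If $F\supset F'$, then $u_{F'}-u_F\in L_F$. Hence $\langle u_F,u_{F'}\rangle=q(F)\le q(F')$. (For the same reason, the second inequality of the condition in [2] fails for nested patterns. We do not use it.)

The vector $u_{w\oplus j}-u_w$ is a multiple of the component of $x_j$ orthogonal to $V_W$. Therefore

$$q_{w\oplus j}=q_w+\frac{(1-\langle x_j,u_w\rangle)^2}{\Delta_W(x_j)}.\tag{2}$$

Suppose now that the spectrum has no repeated entry. Let $F\supset C$ be faces with $\dim F=\dim C+3$, where $C$ may be the empty face, of dimension $-1$. The faces strictly between them form a cycle

$$E_1\supset D_1\subset E_2\supset D_2\subset\cdots\supset D_m\subset E_{m+1}=E_1 .$$

If $F=K$ and $C=\emptyset$, we go only halfway round and stop at $E_{m+1}=-E_1$. In every case, $F,E_1,D_1,\dots,E_m,D_m$ have distinct slopes.

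For these faces put $\rho(H)=q(H)$ if $C=\emptyset$, and $\rho(H)=1/(q(C)-q(H))$ otherwise. For $E\supset D$ in the cycle, define

$$\alpha(E,D)=\arctan\sqrt{\frac{\rho(D)-\rho(E)}{\rho(E)-\rho(F)}} .$$

**Lemma 2.2.** *There are signs $\sigma_i,\sigma_i'$ such that*

$$\sum_{i=1}^m\big(\sigma_i\,\alpha(E_i,D_i)+\sigma_i'\,\alpha(E_{i+1},D_i)\big)\in\pi\mathbb Z.\tag{3}$$

*If $F=K$, then $\langle u_{E_i},u_{E_{i+1}}\rangle$ is determined by $\sigma_i\sigma_i'$ and the slopes of $E_i,E_{i+1},D_i,C$. It is algebraic over these slopes.*

*Proof.* Put $p_H=u_H-u_F$ and $\kappa_H=q(H)-q(F)$, with the convention $q(\emptyset)=\infty$. For $H\supset H'$ we have $\langle p_H,p_{H'}\rangle=\kappa_H$.

If $C\ne\emptyset$, the vectors $p_H$ lie in the three-dimensional space $L_F\cap L_C^\perp$, and we let $\bar p_H$ be their projections onto $p_C^\perp$. If $C=\emptyset$, we let $\bar p_H=p_H$. In both cases the $\bar p_H$ lie in a plane, and

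$$\langle\bar p_H,\bar p_{H'}\rangle=\kappa_H(1-\kappa_{H'}/\kappa_C)\qquad(H\supseteq H').$$

Thus the angle between $\bar p_E$ and $\bar p_D$ is acute, with squared cosine

$$\frac{\kappa_E(1-\kappa_D/\kappa_C)}{\kappa_D(1-\kappa_E/\kappa_C)}=\frac{\rho(E)-\rho(F)}{\rho(D)-\rho(F)}.$$

This angle is $\alpha(E,D)$. Adding the oriented angles between consecutive vectors of the cycle gives (3). For $F=K$ we also obtain

$$\langle u_{E_i},u_{E_{i+1}}\rangle=\|\bar p_{E_i}\|_2\|\bar p_{E_{i+1}}\|_2\cos\big(\alpha(E_i,D_i)+\sigma_i\sigma_i'\alpha(E_{i+1},D_i)\big)+\frac{q(E_i)q(E_{i+1})}{q(C)},$$

which proves the second assertion. ∎

## 3. Recovery of the design from its spectrum

### 3.1. The genericity condition

**Assumption 3.1** (Genericity). *We have $r\ge2$, and $X^tX=Y^tY$ for some $r\times p$ matrix $Y$ whose entries are algebraically independent over $\mathbb Q$.*

If $\min(n,p)\ge2$, this holds whenever the entries of $X$ are algebraically independent, hence for almost every $X$. For $n\le p$, take $Y=X$. For $n>p$, multiply the Cholesky factor of $X^tX$ by a generic orthogonal matrix. The product has transcendence degree $\binom{p+1}2+\binom p2=p^2$.

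We replace $X$ by $Y$ from now on. Any $r$ columns are then independent. We will use two consequences of genericity.

* A polynomial equation satisfied by $x_j$, with coefficients algebraic over the other columns, holds identically in $x_j$.
* Let $g$ be an analytic function of the design near $X$, algebraic over the rational functions with rational coefficients. If $g(X)=0$, then $g\equiv0$. Indeed, the constant term of an irreducible polynomial equation for $g$ vanishes at $X$, so it is zero.

**Lemma 3.2.** *If $X$ is generic, then $q_s\ne q_{s'}$ whenever $s'\ne\pm s$. Exactly $r$ constraints are tight at each vertex of $K$.*

*Proof.* Replace each $x_i$ by $x_i/t_i$. Then $q_s$ becomes $\sum_{i,k\in S}s_is_kM_{ik}t_it_k$, where $M=(X_S^tX_S)^{-1}$ has no zero entry by genericity. An equality $q_s=q_{s'}$ would persist for all $t$, forcing $S=S'$ and $s'=\pm s$.

If more than $r$ constraints were tight at a vertex, two different patterns of size $r$ would define that vertex and have the same slope. ∎

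Thus $K$ is simple. Each face has a pattern $s$, with $u_F=u_s$ and $\operatorname{codim}F=|S|$. The spectrum has no repeated entry.

### 3.2. Isolating one coincidence

By (2), the difference of two adjacent slopes has a square numerator. The next lemma shows that any other two slopes can be made to cross while all the rest stay apart.

**Lemma 3.3.** *Let $X$ be generic, and let $s^*\ne\pm s$ be nonadjacent patterns. There are a real rational curve of designs $X(t)$, with $X(1)=X$, and a point $\tau\in\mathbb C$ such that:*

1. *the slopes of all patterns, as rational functions of $t$, are finite at $\tau$;*
2. *$q_s-q_{s^*}$ has a simple zero at $\tau$;*
3. *no other two patterns, taken up to sign, have equal slopes at $\tau$.*

*Proof.* We move one column $x=x_j$. The slopes of patterns not involving $j$ are distinct and do not depend on $x$. Up to sign, each other pattern is uniquely $w'\oplus j$, with $j\notin W'$ and $|W'|\le r-1$. We abbreviate $\Delta_{W'}$ and $\Delta_{W''}$ to $\Delta'$ and $\Delta''$.

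In Cases 1–3 the curve replaces $x$ by $x/t$. By (2),

$$q_{w'\oplus j}(t)=q_{w'}+\frac{(t-\langle x,u_{w'}\rangle)^2}{\Delta'(x)},\tag{4}$$

so the first property is automatic.

In Cases 1 and 2 the supports differ. We may then assume that $j\notin S^*$ and $s=w\oplus j$. Nonadjacency gives $c:=q_{s^*}-q_w\ne0$. The difference $q_s-q_{s^*}$ is proportional to

$$Q(t)=(t-\langle x,u_w\rangle)^2-c\,\Delta_W(x),$$

which has two simple roots.

*Case 1: different supports, $|W|\le r-2$.* Let $\Bbbk$ be the algebraic closure of the field generated by the other columns. The form $\Delta_W$ has rank at least two, so $Q$ is irreducible over $\Bbbk(x)$. Let $\tau$ be either root. Any difference of slopes vanishing at $\tau$ is proportional to $Q$.

Suppose that only one of its two patterns involves $j$, say $w'\oplus j$. Comparing coefficients gives $u_{w'}=u_w$, so $w'=w$. The other pattern then has slope $q_{s^*}$ and equals $\pm s^*$.

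Suppose that both involve $j$, say $w'\oplus j$ and $w''\oplus j$. The coefficient of $t^2$ forces $W'\ne W''$, and the coefficient of $t$ gives

$$\Delta''(x)\,\langle x,u_{w'}-u_w\rangle=\Delta'(x)\,\langle x,u_{w''}-u_w\rangle .$$

Nonzero positive semidefinite quadratic forms with different kernels are coprime in $\mathbb R[x]$. Both linear factors therefore vanish. This gives $w'=w''$, a contradiction.

*Case 2: different supports, $|W|=r-1$.* Let $\nu$ be a unit normal to $V_W$. The roots of $Q$ are $\langle x,u_\pm\rangle$, where $u_\pm=u_w\pm\sqrt c\,\nu$. We claim that some $u\in\{u_+,u_-\}$ satisfies

$$\langle x_i,u\rangle\notin\{0,1,-1\}\qquad\text{for all }i\notin W\cup\{j\}.\tag{5}$$

If $\langle x_i,u_\pm\rangle=0$, then $q_{s^*}=q_w+\langle x_i,u_w\rangle^2/\Delta_W(x_i)$ identically in $x_i$. The right side is nonconstant and invariant under scaling of $x_i$. The left side either does not depend on $x_i$ or tends to infinity as $x_i\to0$. So the value $0$ cannot occur.

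If $\langle x_i,u_\pm\rangle\in\{1,-1\}$, then $u_\pm=u_{s'}$ for an extension $s'$ of $w$, and $q_{s'}=q_w+c=q_{s^*}$. Since $w\ne0$, at most one extension of $w$ equals $\pm s^*$. This excludes at most one of $u_\pm$ and proves the claim.

Take $\tau=\langle x,u\rangle$. At this point (4) becomes

$$\psi_{w'}(x)=q_{w'}+\frac{\langle x,u-u_{w'}\rangle^2}{\Delta'(x)} .$$

By genericity, it suffices to prove that the functions $\psi_{w'}$ with $w'\ne w$ are nonconstant and pairwise distinct.

If $\psi_{w'}$ is constant, then $u-u_{w'}\perp V_{W'}$. By (5), $w'$ is a restriction of $w$. Then $\langle\nu,u-u_{w'}\rangle\ne0$, so constancy forces $\Delta'$ to have rank one. Hence $w'=w$.

Next suppose that $\psi_{w'}=\psi_{w''}$ with $w',w''\ne w$, and that some $i$ lies in $W'\setminus W''$. Then $\psi_{w'}$ has finite limits on the dense subset $V_{W'}\setminus V_{W''}$ of $V_{W'}$, so $u-u_{w'}\perp V_{W'}$. It follows that

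$$\psi_{w'}(x)=\psi_{w'}(x_i+\epsilon x)\longrightarrow\psi_{w''}(x_i)\qquad(\epsilon\to0).$$

This makes $\psi_{w'}$ constant, a contradiction. By symmetry, $W'=W''$.

Now multiply the equality by $\Delta'$ and restrict it to $V_{W'}$. The forms $\langle\cdot,u-u_{w'}\rangle$ and $\langle\cdot,u-u_{w''}\rangle$ agree there up to sign. The plus sign gives $w'=w''$. The minus sign gives $w_i'+w_i''=2\langle x_i,u\rangle\ne0$ for all $i\in W'$, and again $w'=w''$.

*Case 3: equal supports of size at least three.* After changing global signs, we may write $s=w\oplus j$ and $s^*=w^*\oplus j$ with $w^*\ne\pm w$. Put

$$a=\tfrac12(u_{w^*}+u_w),\qquad b=\tfrac12(u_{w^*}-u_w)\ne0,\qquad c=q_w-q_{w^*}\ne0 .$$

By (4), $q_s-q_{s^*}$ has degree one in $t$, with root

$$\tau(x)=\langle x,a\rangle-\frac{c\,\Delta_W(x)}{4\langle x,b\rangle}.\tag{6}$$

Since $b\in V_W\ne\mathbb R^r$, the form $\Delta_W$ is not identically zero on $b^\perp$. Thus $\tau(x)$ has a pole along $b^\perp$, and every slope (4) evaluated at $\tau(x)$ is nonconstant in $x$.

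Suppose that the slopes of $w'\oplus j$ and $w''\oplus j$ agree at $\tau(x)$, with $w'\ne w''$. Set $R'=4\langle x,b\rangle\langle x,a-u_{w'}\rangle-c\Delta_W(x)$, and define $R''$ likewise. Identically in $x$,

$$\Delta''R'^2-\Delta'R''^2=16\,(q_{w''}-q_{w'})\langle x,b\rangle^2\Delta'\Delta''.\tag{7}$$

If $i\in W'\setminus W''$, evaluation at $x_i$ gives $R'(x_i)=0$, that is,

$$4\langle x_i,b\rangle(\langle x_i,a\rangle-w_i')=c\,\Delta_W(x_i).$$

Each possibility for $i$ leads to a contradiction.

* If $i\notin W$, this equation has a nonzero linear part in $x_i$, contrary to genericity.
* If $i\in W$ and $w_i\ne w_i^*$, it reads $\pm4=0$.
* If $i\in W$ and $w_i=w_i^*$, then $x_i\in b^\perp$. On $b^\perp$, identity (7) gives $\Delta'=\Delta''$. But $\Delta'(x_i)=0\ne\Delta''(x_i)$.

By symmetry, $W'=W''$. Therefore $\tau$ also has the form (6) with the data $a',b',c',W'$ of the pair $w',w''$. Comparing poles gives $b'=\kappa b$ for some $\kappa\ne0$, and $c'\Delta'=\kappa c\Delta_W$ on $b^\perp$.

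The spaces $V_W$ and $V_{W'}$ thus contain $b$ and have the same intersection with $b^\perp$. Hence $W'=W$, then $c'=\kappa c$, and then $a'=a$. Finally $\kappa=\pm1$, because $\langle x_i,b\rangle$ and $\langle x_i,b'\rangle$ lie in $\{0,\pm1\}$ for $i\in W$. We conclude that $\{w',w''\}=\{w,w^*\}$.

*Case 4: equal supports $\{i,j\}$.* Here $q_s-q_{s^*}=\pm4\langle x_i,x_j\rangle/\det(X_S^tX_S)$. Use the curve $x_j+(t-1)x_i$. The difference has a simple zero when the moving column reaches $x_i^\perp$, and it does so at a generic point $x$ of that hyperplane. No two columns of $X$ are orthogonal, so no $\Delta'$ vanishes identically on $x_i^\perp$. All slopes are therefore finite there.

By (2), the slope of $w'\oplus j$ is the sum of

$$\frac1{\Delta'(x)},\qquad-\frac{2\langle x,u_{w'}\rangle}{\Delta'(x)},\qquad q_{w'}+\frac{\langle x,u_{w'}\rangle^2}{\Delta'(x)},$$

which are homogeneous of degrees $-2,-1,0$. In particular it is nonconstant on $x_i^\perp$.

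Equality of the slopes for $w'\ne w''$ forces $q_{w'}=q_{w''}$ and $u_{w'}-u_{w''}\in\mathbb Rx_i$. So $w''=-w'$, and $u_{w'}$ is a nonzero multiple of $x_i$. Then $i\in W'$ and $u_{w'}=\pm x_i/\|x_i\|_2^2$. Lemma 3.2 gives $W'=\{i\}$, which is the original pair. ∎

### 3.3. The main theorem

**Theorem 3.4.** *Let $X$ be generic. Any design $\tilde X$, of any size and rank, with the same spectrum as $X$ is equivalent to $X$.*

*Proof.* Let $\tilde K$ be the polytope of $\tilde X$. Its spectrum has no repeated entry and has more than two entries, so $\dim\tilde K\ge2$. Equality of slopes gives a bijection between the pairs of opposite faces of $\tilde K$ and those of $K$. It attaches to each face of $\tilde K$ a pattern of $X$, defined up to sign.

We first use the identities (3) of $\tilde K$ to show that this bijection preserves inclusions. We then recover the scalar products at each vertex and assemble them.

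***Study of the angle identities.*** Take an identity (3) for $\tilde K$, and express each slope in it through its pattern. Its left side $\Sigma$ becomes an analytic function of the design near $X$. The function $e^{2i\Sigma}-1$ is algebraic and vanishes at $X$. By genericity, $\Sigma$ is constant near $X$.

Restrict $\Sigma$ to the curve given by Lemma 3.3 for two of the faces $F,E_i,D_i$ whose patterns are nonadjacent. With $A=\rho(E)-\rho(F)$ and $B=\rho(D)-\rho(E)$, differentiation in $t$ gives

$$\sum\pm\,\dot\alpha(E,D)=0,\qquad\dot\alpha(E,D)^2=\frac{(A\dot B-\dot AB)^2}{4AB(A+B)^2}.\tag{8}$$

Continue this identity analytically along a path from $1$ towards $\tau$ that avoids the finitely many other singularities. The conclusions of Lemma 3.3 also hold for the values $\rho$, since $C$ is not one of the two chosen faces. A term therefore stays bounded unless one of its $A$, $B$, $A+B$ vanishes at $\tau$. There are three cases to record.

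(a) For a pair $E\supset D$, only one term is unbounded, and $\dot\alpha^2\sim\dot B(\tau)/\big(4A(\tau)(t-\tau)\big)$.

(b) For a pair $F,E$, the two terms containing $E$ are unbounded, and $\dot\alpha^2\sim\dot A(\tau)/\big(4B(\tau)(t-\tau)\big)$. Their values of $B(\tau)$ differ, so they cannot cancel.

(c) For a pair $F,D$, the two terms containing $D$ are unbounded, and $\dot\alpha^2\sim-1/\big(4(t-\tau)^2\big)$.

***Recovery of the faces.*** Cases (a) and (b) contradict (8). Hence every pair $F\supset E$ or $E\supset D$ has adjacent patterns.

Every inclusion of nonempty faces of $\tilde K$ with consecutive dimensions arises in this way for some $F$ and $C$. The smaller face has the larger slope, so by (2) it has the larger support. The polytope $\tilde K$ itself has the zero pattern. It follows that a face of codimension $k$ has a pattern of size $k$. Since the correspondence is onto, $\dim\tilde K=r$.

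Let $\tilde v$ be a vertex of $\tilde K$, and let $v$ be either of the two vertices of $K$ with the same slope. The faces containing $\tilde v$ map injectively to faces containing $v$, preserving dimension and inclusion. Thus $\tilde v$ lies on at most $r$ edges, and $\tilde K$ is simple. Both families of faces are Boolean lattices with $2^r$ elements, so the map is an isomorphism.

***Recovery of the scalar products.*** Take two facets $E_1,E_2$ of $K$ containing $v$, and put $D_1=E_1\cap E_2$. Choose a face $C\subset D_1$ of codimension three containing $v$, or $C=\emptyset$ if $r=2$. Write identity (3) with $F=K$, and write it also for the corresponding faces of $\tilde K$. By the previous step the two identities contain the same angles. Both persist near $X$.

Suppose that they have different values of $\sigma_1\sigma_1'$. Their sum then contains exactly one of $\alpha(E_1,D_1)$ and $\alpha(E_2,D_1)$. The patterns of $K$ and $D_1$ have sizes $0$ and $2$, so Lemma 3.3 applies to them. By (c), the derivative of the sum has exactly one unbounded term, which is impossible.

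The products of signs therefore agree. By Lemma 2.2, the signed columns defining the facets at $\tilde v$ and at $v$ have the same Gram matrix, when facets are matched by slope. There is thus a unique linear isometry $O_{\tilde v,v}$ taking the first family to the second. It sends $\tilde v$ to $v$.

***Assembling the isometries.*** Let $[\tilde v,\tilde v_1]$ be an edge of $\tilde K$, and let $[v,v_1]$ be the edge at $v$ with the same slope. Inclusions are preserved and $q(\tilde v_1)\ne q(\tilde v)$, so $q(v_1)=q(\tilde v_1)$.

The maps $O_{\tilde v,v}$ and $O_{\tilde v_1,v_1}$ agree on the $r-1$ signed columns that are tight along the edge. Hence they agree on the hyperplane $(\tilde v-\tilde v_1)^\perp$, which they send to $(v-v_1)^\perp$.

The remaining signed column at $v$ has positive scalar product with $v-v_1$, and the remaining one at $v_1$ has negative scalar product with it. The same holds in $\tilde K$. Both isometries therefore send $\tilde v-\tilde v_1$ to a positive multiple of $v-v_1$, and so they are equal.

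The graph of $\tilde K$ is connected. Hence one isometry $O$ sends every vertex of $\tilde K$ to a vertex of $K$, and every facet inequality of $\tilde K$ to one of $K$. The first property gives $O\tilde K\subset K$, and the second gives $K\subset O\tilde K$. ∎

### 3.4. The role of the hypotheses

**Corollary 3.5.** *Let $X$ be generic with no redundant column. Let $\tilde X$ have at most $p$ columns and rank at most $r$. If the two designs have the same set of slopes, they are equivalent.*

*Proof.* Let $\Bbbk$ be the algebraic closure of the field generated by the slopes. By Lemma 2.2, the Gram matrix at each vertex of $K$ has entries in $\Bbbk$. Choose orthonormal coordinates by applying Gram–Schmidt to the columns at one vertex. On moving along an edge, the new column has its norm, and its scalar products with $r-1$ known independent columns, in $\Bbbk$. Its coordinates therefore lie in $\Bbbk$. Thus all entries of $X^tX$ lie in $\Bbbk$.

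Pad $\tilde X$ with zero columns to width $p$. Both Gram matrices lie in the irreducible variety of symmetric $p\times p$ matrices of rank at most $r$, and $X^tX$ is a generic point of it. The slopes are rational in the entries of $\tilde X^t\tilde X$, so this matrix has transcendence degree at least that of $X^tX$. It is therefore a generic point too. By Lemma 3.2 its spectrum has no repeated entry, and Theorem 3.4 applies. ∎

**Example 3.6** (an exceptional set is necessary). Take four unit vectors in the plane whose lines make distinct consecutive angles $\gamma_1,\dots,\gamma_4$, with sum $\pi$. The spectrum consists of $0$, four copies of $1$, and the numbers $1/\cos^2(\gamma_i/2)$. Exchanging $\gamma_1$ and $\gamma_2$ gives an inequivalent design with the same spectrum. Appending orthonormal columns perpendicular to the plane gives examples of every rank $r\ge2$.

**Example 3.7** (multiplicities are necessary against larger competitors). Let $K$ be a symmetric polygon. Suppose that the distance to $0$ increases along the boundary through a vertex $v$, whose edge lines are at distances $h_1<h_2$ from $0$. Suppose that, less than half a turn later, it decreases through the value $\|v\|_2$ at an interior point $v'$ of an edge whose line is at distance $h\in(h_1,h_2)$. These conditions are open, so they are compatible with genericity. They can be met by circumscribing a polygon about a noncircular ellipse, with $v$ and $v'$ on either side of the major axis.

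Reflect the arc from $v$ to $v'$ in the line through $0$ that exchanges its endpoints, and do the same to the opposite arc. Going outwards, the edge distances now pass from $h_1$ to $h$ at $v$, and from $h$ to $h_2$ at $v'$. Both corners are convex because these distances increase. The new polygon has one more pair of edges and the same set of slopes.

## 4. Recovery from the degrees of freedom

In this section $y=z$. For a generic design the LASSO solution is unique, since the tight columns are always independent. Put

$$\operatorname{df}(\lambda)=\mathbb E\,|\operatorname{supp}\hat\beta_\lambda|,\qquad\Theta(\lambda)=\mathbb E\,\theta(\lambda).$$

The optimality conditions give $\theta=\frac12\|y\|_2^2-\frac12\|X\hat\beta_\lambda\|_2^2$ and $\theta'=\|\hat\beta_\lambda\|_1$. By [16, 5], $\operatorname{df}(\lambda)=\mathbb E\langle y,X\hat\beta_\lambda\rangle$. Hence

$$\operatorname{df}(\lambda)=2\big(\Theta(\infty)-\Theta(\lambda)\big)+\lambda\Theta'(\lambda).\tag{9}$$

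For words $\omega$ whose letters are positive real numbers, define

$$I_\emptyset=1,\qquad I_{a\omega}(\lambda)=\int_0^\lambda e^{-at^2/2}I_\omega(t)\,dt .$$

Their real span $\mathcal A$ is closed under products, by the product rule and induction on length. Let $\mathcal R$ be the ring of finite sums of functions $P(\lambda)e^{-a\lambda^2/2}$, with $P$ a polynomial and $a\in\mathbb R$. The next proof follows the argument of [4, Theorem 1].

**Lemma 4.1.** *The functions $I_\omega$ are linearly independent over $\mathcal R$.*

*Proof.* Fix a finite alphabet and order words by length, then lexicographically. Suppose that there is a nontrivial relation $\sum f_\omega I_\omega=0$. Let $\omega_0$ be the smallest word that leads such a relation. It is nonempty.

The coefficients of $\omega_0$ in relations supported on words $\le\omega_0$ form a nonzero ideal of $\mathcal R$, stable under differentiation. Take a nonzero element with the fewest exponentials, and multiply it by an exponential so that one term is a polynomial. Repeated differentiation kills that term and no other. By minimality there are no other terms. The ideal thus contains a nonzero polynomial, and hence contains $1$.

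Choose a relation with $f_{\omega_0}=1$. Its derivative involves only smaller words, so it is trivial:

$$f_\omega'=-\sum_ae^{-a\lambda^2/2}f_{a\omega}\qquad\text{for all }\omega.$$

The coefficients of the words of maximal length are therefore constant. Write $\omega_0=a_0\omega$, and let $P$ be the polynomial multiplying $e^{-a_0\lambda^2/2}$ in $f_\omega$. Then $P'-a_0\lambda P=-1$, which is impossible. ∎

Consequently each $g\in\mathcal A$ has a unique expansion $g'=\sum_ae^{-a\lambda^2/2}\,\partial_ag$ with $\partial_ag\in\mathcal A$.

**Theorem 4.2.** *Let $X$ and $\tilde X$ each be generic, of arbitrary sizes. If they have the same function $\operatorname{df}$, or the same function $\Theta$, then they are equivalent.*

*Proof.* By (9) and Theorem 3.4, it suffices to read the set of slopes from $\operatorname{df}$.

***Study of $\operatorname{df}'$.*** Let $\gamma$ denote standard Gaussian measure in the appropriate subspace, and let $\varphi$ be the standard normal density. Set

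$$G_F(\lambda)=\gamma\big(\lambda(F-u_F)\big),\qquad H_F(\lambda)=\gamma\big(\lambda(u_F+N(F))\big),$$

measured in $L_F$ and $L_F^\perp$ respectively. Thus $G_F=1$ for a vertex, and $H_K=1$. The event $y/\lambda\in F+N(F)$ has probability $G_FH_F$. On this event the support almost surely has size $\operatorname{codim}F$. Therefore $\operatorname{df}=\sum_F\operatorname{codim}(F)\,G_FH_F$.

Consider a polyhedron $\Pi$ whose facets $D$ have outer unit normals $\nu_D$ and signed distances $h_D$ from $0$. The divergence theorem gives

$$\frac d{d\lambda}\gamma(\lambda\Pi)=\sum_Dh_D\,\varphi(\lambda h_D)\,\gamma\big(\lambda(D-h_D\nu_D)\big);$$

see [10] for differential systems of this kind.

Write $E\succ F$ when $F$ is a nonempty facet of the face $E$. Then $u_F=u_E+h\nu$, where $\nu$ is the outer unit normal of $F$ in $E$, and $h=h_{EF}$ satisfies $h^2=q(F)-q(E)$. The facet $u_F+N(E)$ of $u_F+N(F)$ has outer normal $-\nu$. Hence

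$$G_E'=\sum_{F\prec E}h\,\varphi(\lambda h)\,G_F,\qquad H_F'=-\sum_{E\succ F}h\,\varphi(\lambda h)\,H_E .\tag{10}$$

By induction, all $G_F$ and $H_F$ lie in $\mathcal A$. We also obtain

$$\operatorname{df}'=-\sum_{E\succ F}h\,\varphi(\lambda h)\,H_EG_F .\tag{11}$$

***The jumps $h^2$ are distinct.*** Let $F$ have pattern $s$, and let $E$ be obtained by dropping index $j$. With the scaling and the matrix $M$ used in Lemma 3.2, the Schur complement formula gives

$$h^2=\Big(\sum_{i\in S}s_iM_{ji}t_i\Big)^2\Big/M_{jj}.$$

Equality of two jumps would persist for all $t$. It forces equal supports. It forces equal dropped indices, because $M_{jk}^2<M_{jj}M_{kk}$ for $k\ne j$. It then forces equal patterns up to sign. So each jump belongs to just one pair $\pm(E,F)$.

***Reading the slopes.*** By (11), $\partial_a\operatorname{df}$ is a nonzero multiple of $H_EG_F$ if $a$ is the jump of $\pm(E,F)$, and is zero if $a$ is not a jump. We have $H_E(0+)>0$, while $G_F$ vanishes to order exactly $\dim F$ at $0$. The jumps with $E=K$ are thus those for which $\partial_a\operatorname{df}$ has the highest order of vanishing. Call them *initial*. For an initial jump, $a=q(F)$ and $\partial_a\operatorname{df}$ is a nonzero multiple of $G_F$.

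Let $E$ be a proper face. By (10), $\partial_aG_E$ is a nonzero multiple of $G_F$ if $a$ is the jump from $E$ to some $F\prec E$, and is zero otherwise. The nonzero slopes of $X$ are therefore exactly the sums $a_1+\dots+a_k$ such that $a_1$ is initial and

$$\partial_{a_k}\cdots\partial_{a_1}\operatorname{df}\ne0 .$$

This description depends only on the function $\operatorname{df}$. ∎
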